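\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathcal{E}}
\newcommand{\hs}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\s}{\mathfrak{S}}
\newcommand{\mem}{\mathbf{M}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spans}{span}

\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{exam}{Example}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{algo}{Algorithm}

\title{A Short Proof of the Criterion for Almost-Sure Reachability of Invariant Subspaces in Quantum Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a finite-dimensional quantum Markov decision process with finitely many actions and measurements, all available at every step, and an invariant target subspace $B$. Ying and Ying proved that some scheduler reaches $B$ with probability $1$ from all initial states exactly when $B^\perp$ contains no nonzero invariant subspace, and that this scheduler can be taken periodic. We give a half-page proof of their theorem by averaging over all words of a fixed length. It uses only elementary properties of positive semi-definite matrices. We also recover an algorithm for finding the scheduler.
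\end{abstract}

\section{Introduction}

Quantum Markov decision processes (qMDPs) were proposed by Ying and Ying \cite{YY14} to describe quantum programs with nondeterminism or concurrency. At each step a scheduler picks a super-operator or a measurement to apply. It sees the outcomes of earlier measurements, but it does not see the state. Termination of a program then corresponds to reaching an invariant subspace $B$ of the state space.

Several reachability questions are shown in \cite{YY14} to be undecidable or hard. The main positive result there, Theorem 3.6, is our subject. It concerns finite-dimensional qMDPs whose finitely many actions and measurements are always available. For these, one scheduler reaches $B$ almost surely from all initial states if and only if no nonzero invariant subspace lies in $B^\perp$. Moreover, it is then enough to repeat one finite word $s$ for ever. The difficulty is that the same word has to serve a continuum of initial states.

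The proof in \cite[Section 5.4]{YY14} has two parts. The first attaches to each word $s$ the subspace $X_s$ of states that $s$ keeps entirely in $B^\perp$, and determines how these subspaces behave under concatenation. It then takes a word minimising $\dim X_s$ and shows, by forming a reachable space, that the minimum is $0$. The second part deduces that repeating this word reaches $B$ almost surely. It relies on results from \cite{YFYY} about transient subspaces, bottom strongly connected components (BSCCs) and minimal fixed point states of quantum Markov chains.

\medskip\noindent
\textbf{\textit{Contribution of the paper}}: We prove the whole theorem without either part. The probability that a word misses $B$ is represented by a positive matrix. The average of these matrices over all words of length $n$ decreases with $n$. Its limit is $0$, since otherwise the top eigenspace of the limit would be an invariant subspace in $B^\perp$. Hence the matrix of some word has trace $c<1$, and each repetition of that word multiplies the probability of missing $B$ by at most $c$.

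The subspaces $X_s$, the three lemmas about them, the extremal argument and the reachable space are thus no longer needed. No result about quantum Markov chains and no fixed point theorem is used in their place. Separately, we show that the same averages give an algorithm for finding $s$, so the algorithmic companion of the theorem \cite[Theorem 3.7]{YY14} is retained.

\medskip\noindent
\textbf{\textit{Related work}}: The closest later work that we know is by Fu, Jiang, Xu, Deng and Li \cite{Fu24}. They obtain the corresponding criterion for nondeterministic quantum programs and synthesise a scheduler in polynomial time. Like \cite{YY14}, they construct a word that gives every input a positive probability of termination, and then repeat it. For a single super-operator, a form of the criterion was proved by Bolognani and Ticozzi \cite[Theorem 2]{BT} from LaSalle's invariance principle and Brouwer's theorem; see also \cite{YFYY,CT}.

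Our ingredients are all familiar. The average super-operator was used by Li, Yu and Ying \cite{LYY} to compute reachable spaces, and it also appears in \cite{YY14,Fu24}. The monotonicity of the dual iterates of the projection onto an invariant subspace is in \cite[Proposition 5]{CT}, and their limit is known as the absorption operator \cite{CG}. Taking a top eigenspace is the matrix form of the maximum principle for Markov chains. Sums of cone-preserving matrices are a known tool for estimating their products \cite{BN}, and in continuous time Scaramuzza and Ticozzi \cite{ST} derive a switching law from a stable convex combination of generators. Choosing an object that is no worse than the average is the first moment method \cite{AS}. What we add is the observation that this method, applied to the trace, yields the word and its convergence together. We have not seen the theorem proved in this way.

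\medskip\noindent
\textbf{\textit{Organisation of the paper}}: Section \ref{sec:def} sets up the model and gives two examples. The results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proofs}. The new proof occupies Subsection \ref{sec:short}. Section \ref{sec:concl} concludes.

\section{Definitions and Examples}\label{sec:def}

\subsection{Basics of Quantum Theory}

Let $\hs=\mathbb{C}^d$. We write $X\le Y$ when $Y-X$ is positive semi-definite. A state is a matrix $\rho\ge0$ of trace $1$. For $X\ge 0$, the norm $\|X\|$ is the largest eigenvalue of $X$, so $\|X\|\le\tr X$.

A super-operator and its dual have the form
\[
\E(\rho)=\sum_i K_i\rho K_i^\dag,\qquad \E^*(X)=\sum_i K_i^\dag XK_i,
\]
where the Kraus operators $K_i$ satisfy $\sum_iK_i^\dag K_i=I$. The dual is linear, preserves $\le$, fixes $I$, and satisfies $\tr(X\E(\rho))=\tr(\E^*(X)\rho)$. If $X\ge0$, then $\bra{x}\E^*(X)\ket{x}=\sum_i\|X^{1/2}K_ix\|^2$, and therefore
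\begin{equation}\label{eq:ker}
x\in\ker\E^*(X)\iff K_ix\in\ker X\text{ for all }i.
\end{equation}

A measurement is a finite family $M=\{M_i\}$ with $\sum_iM_i^\dag M_i=I$. Outcome $i$ leaves the unnormalised state $M_i\rho M_i^\dag$, whose trace is the probability of that outcome. Summing over the outcomes gives the super-operator $\E_M$ with Kraus operators $M_i$.

\subsection{Quantum Markov Decision Processes}

We use the model of \cite{YY14}, in the form to which their Theorem 3.6 applies.

\begin{defi}
A qMDP $\M=\langle\hs,\Act,\mem\rangle$ consists of the space $\hs$, a finite set $\Act$ of actions, each with a super-operator $\E_\alpha$, and a finite set $\mem$ of measurements. The alphabet $\Sigma=\Act\cup\mem$ is assumed nonempty, and $t=|\Sigma|$. A history is a finite sequence of actions and of pairs $(M,i)$ recording a measurement and its outcome. A scheduler $\s$ is a map from histories to $\Sigma$.
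\end{defi}

An initial state $\rho$ and a scheduler $\s$ generate a tree of histories $h$, labelled by unnormalised states $\sigma_h$. The root is the empty history $\epsilon$, with label $\rho$. If $\s(h)$ is an action $\alpha$, then $h$ has one child, with label $\E_\alpha(\sigma_h)$. If $\s(h)$ is a measurement $M$, then $h$ has a child with label $M_i\sigma_hM_i^\dag$ for each outcome $i$. In both cases the labels of the children sum to $\E_{\s(h)}(\sigma_h)$. The state $\rho(n,\s)$ after $n$ steps is the sum of the labels at depth $n$.

For a word $w=a_1\cdots a_n\in\Sigma^*$ put $\E_w=\E_{a_n}\circ\cdots\circ\E_{a_1}$, so that $\E_w^*=\E_{a_1}^*\circ\cdots\circ\E_{a_n}^*$. For a nonempty word $s$, the scheduler $s^\omega$ runs through the letters of $s$ cyclically and ignores all outcomes. Its only memory is a counter modulo $|s|$, and $\rho(k|s|,s^\omega)=\E_s^k(\rho)$.

\subsection{Invariant Subspaces}

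\begin{defi}
A subspace $C\subseteq\hs$ is an invariant subspace of $\M$ if $KC\subseteq C$ for every Kraus operator $K$ of every $\E_a$, $a\in\Sigma$.
\end{defi}

The support of $\sum_iK_i\ket{x}\bra{x}K_i^\dag$ is spanned by the vectors $K_ix$. So this agrees with the definition in \cite{YY14}, which asks that states supported in $C$ remain supported in $C$.

From now on $B$ is an invariant subspace, $P_B$ is the projection onto $B$, and $Q=I-P_B$. If $X\ge0$ vanishes on $B$, then
\begin{equation}\label{eq:dom}
X=QXQ\le\|X\|\,Q.
\end{equation}
For $a\in\Sigma$, the matrix $\E_a^*(Q)$ is at most $\E_a^*(I)=I$, and it vanishes on $B$ by \eqref{eq:ker} and invariance. Hence $\E_a^*(Q)\le Q$ by \eqref{eq:dom}, and by composition
\begin{equation}\label{eq:mono}
0\le\E_w^*(Q)\le Q\qquad\text{for all }w\in\Sigma^*.
\end{equation}

\subsection{Reachability Probability}

\begin{defi}
The probability of reaching $B$ from $\rho$ under $\s$ is
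\[
\Pr\nolimits^{\s}(\rho\vDash\Diamond B)=\lim_{n\to\infty}\tr\bigl(P_B\,\rho(n,\s)\bigr)=1-\lim_{n\to\infty}\tr\bigl(Q\,\rho(n,\s)\bigr).
\]
A scheduler is optimal for $\rho$ if it maximises this probability.
\end{defi}

The limit exists because \eqref{eq:mono} gives $\tr(Q\E_a(\sigma_h))\le\tr(Q\sigma_h)$ at each node of the tree, so that $\tr(Q\rho(n,\s))$ is non-increasing in $n$.

\subsection{Two Examples}

The first example shows that the choice of the word matters. The second shows that the word may have to contain measurements.

\begin{exam}[{\cite[Example 2.3]{YY14}}]\label{ex:ab}
Take $d=3$, $B=\spans\{\ket3\}$, $\mem=\emptyset$ and $\Act=\{a,b\}$. Action $a$ has Kraus operators $\ket3\bra1$, $\ket1\bra2$, $\ket3\bra3$, and action $b$ has Kraus operators $\ket2\bra1$, $\ket3\bra2$, $\ket3\bra3$. The word $aa$ sends every state into $B$, while $(ab)^\omega$ never reaches $B$ from $\ket2$.
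\end{exam}

\begin{exam}\label{ex:meas}
Take $d=2$ and $B=\spans\{\ket2\}$. Let the only action be the identity, and let the only measurement be $M=\{\ket2\bra1,\ket2\bra2\}$. Then $M$ sends every state into $B$, but no word in $\Act^*$ moves $\ket1$.
\end{exam}

\section{Statement of Main Results}\label{sec:main}

We address Problem 3.4 of \cite{YY14}.

\begin{prob}
When does a single scheduler drive every initial state of a qMDP into a given invariant subspace with probability $1$?
\end{prob}

\begin{thm}[{Ying and Ying \cite[Theorem 3.6]{YY14}}]\label{thm:main}
Let $B$ be an invariant subspace of a qMDP $\M=\langle\hs,\Act,\mem\rangle$. The following are equivalent.
\begin{enumerate}
\item[(a)] Some scheduler $\s$ satisfies $\Pr^{\s}(\rho\vDash\Diamond B)=1$ for every state $\rho$.
\item[(b)] No nonzero invariant subspace of $\M$ is contained in $B^\perp$.
\item[(c)] Some nonempty word $s\in\Sigma^*$ satisfies $\Pr^{s^\omega}(\rho\vDash\Diamond B)=1$ for every state $\rho$.
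\end{enumerate}
In particular, under (b) a finite-memory scheduler $s^\omega$ is optimal for all initial states.
\end{thm}

The statement in \cite{YY14} writes $s\in\Act^*$. Its proof and the accompanying algorithm first add the measurements to the actions, and so produce $s\in\Sigma^*$, as here. Example \ref{ex:meas} shows that this reading is necessary.

The word can also be computed. Let
\[
\Phi=\frac1t\sum_{a\in\Sigma}\E_a^*.
\]
This is the dual of the average super-operator, whose Kraus operators are those of all the $\E_a$, divided by $\sqrt t$.

\begin{algo}\label{alg}
The input is a qMDP and an invariant subspace $B$ with $m=\dim B^\perp\ge1$.
\begin{enumerate}
\item Compute $R_j=\Phi^j(P_B)$ for $0\le j\le m$. If $R_m$ is singular, return ``none''. Otherwise set $s\leftarrow\epsilon$.
\item While $\E_s^*(P_B)$ is singular:
\begin{enumerate}
\item[(i)] choose a nonzero $x$ in its kernel and set $\sigma\leftarrow\E_s(\ket x\bra x)$;
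\item[(ii)] for $j=m-1,\dots,0$, choose $a\in\Sigma$ maximising $\tr(R_j\E_a(\sigma))$, and set $s\leftarrow sa$ and $\sigma\leftarrow\E_a(\sigma)$.
\end{enumerate}
\item Return $s$.
\end{enumerate}
\end{algo}

\begin{thm}\label{thm:alg}
Let $B\ne\hs$ be an invariant subspace of a qMDP $\M$. Algorithm \ref{alg} returns ``none'' if (b) fails, and otherwise returns a word $s$ as in (c) with $|s|\le m^2$. If the maps $\E_a$ are given as $d^2\times d^2$ matrices, it uses $O(td^6+d^7)$ exact arithmetic operations and comparisons.
\end{thm}

The outer loop follows the algorithm of \cite{YY14}, whose stated cost is $O(d^9t^d)$. Polynomial-time synthesis is due to \cite{Fu24}. Theorem \ref{thm:alg} is included for completeness and plays no part in the proof of Theorem \ref{thm:main}.

\section{The Infinite-Horizon Problem}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:short}

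Clearly (c) implies (a). A state supported in a nonzero invariant subspace of $B^\perp$ stays in that subspace under every scheduler, and so reaches $B$ with probability $0$. Thus (a) implies (b). We now assume (b) and prove (c).

\medskip\noindent
\emph{Step 1: the average tends to zero.} By \eqref{eq:mono} we have $\Phi(Q)\le Q$. The positive matrices $\Phi^n(Q)$ therefore decrease to a limit $L$, which satisfies $0\le L\le Q$ and $\Phi(L)=L$. Let $\lambda$ be the largest eigenvalue of $L$. The matrix $\lambda I-L$ is positive semi-definite and fixed by $\Phi$. By \eqref{eq:ker} applied to $\Phi$, its kernel is an invariant subspace of $\M$. If $\lambda>0$, this nonzero subspace lies in the range of $L$, and hence in $B^\perp$, contrary to (b). So $L=0$.

\medskip\noindent
\emph{Step 2: some word is no worse than the average.} By Step 1 there is an $n\ge1$ with
\[
\frac1{t^n}\sum_{w\in\Sigma^n}\tr\E_w^*(Q)=\tr\Phi^n(Q)<1.
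\]
So some $s\in\Sigma^n$ has $c:=\tr\E_s^*(Q)<1$. The matrix $\E_s^*(Q)$ vanishes on $B$ by \eqref{eq:mono} and has norm at most $c$. Hence $\E_s^*(Q)\le cQ$ by \eqref{eq:dom}. Iterating gives $(\E_s^*)^k(Q)\le c^kQ$, so for every state $\rho$,
\begin{equation}\label{eq:rate}
\tr\bigl(Q\,\rho(k|s|,s^\omega)\bigr)=\tr\bigl((\E_s^*)^k(Q)\,\rho\bigr)\le c^k\longrightarrow0.
\end{equation}
This proves (c). \qed

\medskip
Example \ref{ex:ab} shows why Step 2 uses the trace. There $\E_a^*(Q)=\ket2\bra2$ and $\E_b^*(Q)=\ket1\bra1$ both have norm $1$, although their average $\Phi(Q)=Q/2$ has norm $1/2$. A bound on the norm of an average thus need not hold for any of its terms. The trace dominates the norm and is linear, so a bound on it does hold for some term. In the example, $\tr\Phi^2(Q)=1/2$, and Step 2 selects $aa$ or $bb$.

\subsection{Proof of Theorem \ref{thm:alg}}

\emph{The test.} The matrices $R_j=I-\Phi^j(Q)$ increase with $j$, so the kernels $N_j=\ker R_j$ decrease from $N_0=B^\perp$. By \eqref{eq:ker}, $N_{j+1}$ consists of the vectors that all Kraus operators map into $N_j$. The chain is therefore constant as soon as two consecutive terms agree. Since $\dim N_0=m$, we get $N_m=N_{m+1}$, so $N_m$ is invariant. By induction on $j$, every invariant subspace contained in $B^\perp$ is contained in $N_j$. Hence (b) holds exactly when $R_m$ is nonsingular.

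\medskip\noindent
\emph{The loop.} Suppose that $R_m$ is nonsingular, and so positive definite. After (i) we have $\sigma\ge0$ and $\tr\sigma=\|x\|^2>0$, so $\tr(R_m\sigma)>0$. Since $\tr(R_{j+1}\sigma)$ is the average of $\tr(R_j\E_a(\sigma))$ over $a\in\Sigma$, each maximum in (ii) is positive. At $j=0$ this says that $\bra x\E_{sv}^*(P_B)\ket x>0$, where $s$ is the word before the pass and $v$ is the word of length $m$ appended to it. Also, \eqref{eq:mono} gives $\E_v^*(P_B)\ge P_B$, and so $\E_{sv}^*(P_B)\ge\E_s^*(P_B)$.

Each pass therefore strictly shrinks the kernel of $\E_s^*(P_B)$, which initially has dimension $m\ge1$. The loop makes between $1$ and $m$ passes, and $1\le|s|\le m^2$. On exit, $I-\E_s^*(Q)$ is positive definite, so $c:=\|\E_s^*(Q)\|<1$. Then $\E_s^*(Q)\le cQ$ by \eqref{eq:dom}, and \eqref{eq:rate} applies.

\medskip\noindent
\emph{The cost.} One application of $\E_a$ or $\E_a^*$ costs $O(d^4)$ operations, which dominates Gaussian elimination on a $d\times d$ matrix. Computing the $R_j$ takes $tm$ applications. Each of the at most $m$ passes takes $O(m^2+tm)$ applications. The total is $O((m^3+tm^2)d^4)=O(td^6+d^7)$. \qed

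\section{Conclusions}\label{sec:concl}

The criterion of Ying and Ying, including the periodic scheduler, follows from a maximum principle and one average of traces. The proof also shows that, under (b), any word $s$ with $\tr\E_s^*(Q)<1$ will do, and that this trace bounds the factor by which the probability of missing $B$ shrinks in each period. The argument depends on the invariance of $B$ and on the requirement that all initial states be served. It does not address the problems with a finite horizon or a fixed initial state, for which \cite{YY14} gives undecidability and hardness results.

\end{document}
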